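# Learning the Ideal Continual Learner: Two Tasks Are Easy, Three Are Impossible

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ideal Continual Learner (ICL) of Peng, Giampouras and Vidal minimizes each new risk over the solutions left by the earlier tasks. It is defined for any sequence of tasks, but its generalization theory assumes that the tasks share a minimizer. We ask whether ICL can be learned from samples without this assumption. With two tasks it can, at the usual rate. With three tasks no algorithm is consistent, even for the hinge loss in the plane and with unlimited memory. With four, no algorithm can guarantee to come within a fixed constant of ICL's risks. For linear regression with a non-affine convex loss, consistency is possible exactly when the loss is strictly convex. Under quadratic growth, we determine the minimax rate up to a logarithm: for $T\ge3$ convex tasks, $n$ parameters and $m$ samples per task, it is $m^{-1/2^{\min\{T-2,\,n\}}}$. The appearance of $n$ comes from a new stability theorem for lexicographic convex minimization.

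## 1 Introduction

A continual learner receives tasks one at a time and tries to solve each without damaging the earlier ones. Peng et al. (2023) formalized this as the *Ideal Continual Learner*, which keeps all minimizers of the first risk, minimizes the second risk among them, and so on. They interpreted several practical methods as approximations of ICL. They also proved that it can be learned from samples when the tasks share an empirical or a population minimizer.

When the tasks conflict, ICL still never increases an earlier risk, and subject to that it does as well as possible on each new task. Peng et al. noted that it may then fit new tasks poorly, and Nair et al. (2026) proposed a Pareto trade-off instead. This leaves two statistical questions about ICL itself.

**(Q1)** *If the tasks may conflict, can any algorithm match the risks of ICL as the sample size grows?*

**(Q2)** *If every step of ICL is well conditioned, how many samples does this take?*

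Lexicographic optima are known to be unstable (Diana et al., 2021; Abernethy et al., 2024). Instability does not settle (Q1), because it concerns guarantees that are uniform over instances, or particular algorithms. A learner might still converge on each fixed instance.

**Our Contributions.**

- We answer (Q1). ICL is learnable for two tasks. For three it can be approximated to any fixed accuracy but not learned consistently, and for four it cannot even be approximated.
- We characterize the convex regression losses for which ICL is learnable. We also show that it is learnable for networks with analytic activations, but not for one ReLU neuron.
- We answer (Q2) with upper and lower bounds that match up to a logarithm. Each further task halves the exponent of the rate. For convex tasks the halving stops at $2^{-n}$, and for nonconvex tasks it never stops.

| Section | Message |
|---|---|
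| §2.2, §2.3 | Two tasks are learnable (Proposition 1) and three are not (Theorem 1) |
| §3.1 | For linear regression, learnable = strictly convex (Theorem 2) |
| §3.2 | Analytic networks are learnable and ReLU is not (Proposition 2) |
| §4.1 | Convexity caps the instability of ICL (Theorem 3) |
| §4.2 | Minimax rates (Theorem 4) |

*Table 1: Guide to the results. Related work is reviewed in Appendix A, and proofs are in Appendix B.*

## 2 Conflicting Tasks: Learnability

### 2.1 Problem Setup

Task $t\in\{1,\dots,T\}$ has a loss $\ell_t$, an unknown distribution $\mathcal D_t$, and a finite risk $R_t(w)=\mathbb E_{d\sim\mathcal D_t}\ell_t(w;d)$. We draw $m\ge2$ samples from each task, all independently, and write $L_t$ for the empirical risk. The following assumption is in force throughout.

**Assumption 1 (Bounded and Lipschitz).** The hypothesis space $\mathcal W\subset\mathbb R^n$ is nonempty and compact, with $\|w\|\le B$ on $\mathcal W$. Every $\ell_t(\cdot\,;d)$ is $M$-Lipschitz.

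**Definition 1 (ICL; Peng et al., 2023).** Let $\mathcal K_0^*=\mathcal W$ and
$$v_t=\min_{\mathcal K^*_{t-1}}R_t,\qquad \mathcal K_t^*=\operatorname*{argmin}_{\mathcal K^*_{t-1}}R_t. \tag{1}$$
The empirical version, ICL$^\dagger$, uses $L_t$ in place of $R_t$ and produces sets $\mathcal K_t$.

We compare a model with ICL through
$$\operatorname{err}(w)=\max_{t\le T}\,\big(R_t(w)-v_t\big).$$
Beating ICL on a task is not penalized. If the risks share a minimizer, then $v_t=\min_{\mathcal W}R_t$, and $\operatorname{err}$ is the quantity bounded in Theorem 2 of Peng et al. (2023).

By induction, $\mathcal K_T^*=\{w\in\mathcal W:R_t(w)\le v_t\text{ for all }t\}$. Hence $\operatorname{err}\ge0$, with equality exactly on $\mathcal K_T^*$. By compactness, $\operatorname{err}(w_m)\to0$ if and only if $\operatorname{dist}(w_m,\mathcal K_T^*)\to0$.

A *learner* is any measurable, possibly randomized map from the $mT$ samples to a point $\hat w_m\in\mathcal W$. It knows $\mathcal W$ and the losses, and it may store all the data. It is *consistent* on a class of instances if $\operatorname{err}(\hat w_m)\to0$ in probability on each of them. No uniform rate is required.

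Call two tuples of functions $F=(F_t)$ and $F'=(F_t')$ *$\delta$-close* if
$$\big|(F_t-F_t')(w)-(F_t-F_t')(u)\big|\le\delta\|w-u\|+\delta^2\qquad\text{for all }t\text{ and }w,u\in\mathcal W. \tag{2}$$

**Lemma 1 (Sampling Error).** There is $c=c(n,T,M,B)$ such that, with $\delta_m=c\sqrt{\log m/m}$, the event $E_m$ that $L$ and $R$ are $\delta_m$-close has probability at least $1-m^{-2}$.

On $E_m$, each $L_t-R_t$ varies over $\mathcal W$ by at most $\zeta_m:=2B\delta_m+\delta_m^2$.

### 2.2 Two Tasks = Learnable

The natural algorithm is the classical method of successive concessions (see, e.g., Waltz, 1967).

**Definition 2 (Cascade).** Given tolerances $\tau_t\ge0$, let $\widehat{\mathcal K}_0=\mathcal W$ and
$$\widehat{\mathcal K}_t=\Big\{w\in\widehat{\mathcal K}_{t-1}:L_t(w)\le\min_{\widehat{\mathcal K}_{t-1}}L_t+\tau_t\Big\}.$$
Output any point of $\widehat{\mathcal K}_T$.

**Proposition 1 (What Tolerances Achieve).**

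(a) If $T=2$, the tolerances $(\zeta_m,0)$ give $\operatorname{err}(\hat w_m)\le2\zeta_m$ on $E_m$.

(b) If $T=3$ and $\varepsilon>0$, the tolerances $(\zeta_m,\varepsilon,0)$ give $\operatorname{err}(\hat w_m)\le\varepsilon+2\zeta_m$ on $E_m$, once $m$ exceeds a threshold depending on $\varepsilon$ and the instance.

The algorithm in (a) is the Relaxed Continual Learner of Peng et al. (2023). For two tasks, their guarantee therefore survives without a shared minimizer.

### 2.3 Three Tasks = Unlearnable

Part (b) suggests letting $\varepsilon$ tend to zero at a speed chosen from the data. No such rule works, and neither does any other method.

**Theorem 1 (No Learner Matches ICL).** Let $\mathcal W$ be the unit ball of $\mathbb R^n$, $n\ge2$. Let every task use the hinge loss $\max\{0,1-y\langle w,x\rangle\}$, with $y=\pm1$ and $\|x\|\le10$. For every $T\ge3$ and every learner, there is a fixed instance on which
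$$\limsup_{m\to\infty}\ \Pr\big[\operatorname{dist}(\hat w_m,\mathcal K_T^*)\ge4/5\big]\ge1/2.$$
In particular, no learner is consistent. If $T\ge4$, then on the same instance
$$\limsup_{m\to\infty}\ \Pr\big[\operatorname{err}(\hat w_m)\ge4/5\big]\ge1/2.$$

In the hard instances each task alone can be solved with zero risk, and every task after the first is a single known sample. Task 1 determines a cap of the ball. Task 2 selects the lowest points of the cap, and task 3 selects the leftmost of these. If the base of the cap slopes down to the right, however slightly, ICL ends on the right. If the base is level, ICL ends on the left. Increasingly rare samples can level the base without the learner noticing in time.

**Remark 1 (Two Parameters Are Needed).** For convex tasks on an interval, ICL is learnable for every $T$. The $\zeta_m$-minimizers of $L_t$ converge to the interval $\operatorname{argmin}_{\mathcal W}R_t$. Clipping its endpoints to $\mathcal K^*_{t-1}$ gives $\mathcal K^*_t$, and clipping is continuous.

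## 3 Examples

### 3.1 Continual Linear Regression

Whether the obstruction appears depends on the loss.

**Theorem 2 (Learnable = Strictly Convex).** Let $\mathcal W$ be the unit ball of $\mathbb R^n$, $n\ge2$, and let $T\ge3$. Let every task use the loss $\phi(\langle w,x\rangle-y)$, where $\phi:\mathbb R\to\mathbb R$ is convex and not affine. A learner that is consistent for all boundedly supported distributions exists if and only if $\phi$ is strictly convex. In that case ICL$^\dagger$ is consistent.

Thus ICL is learnable for least squares, but not for the absolute, quantile or Huber loss. The Huber loss shows that a Lipschitz gradient does not help.

### 3.2 Neural Networks

**Proposition 2 (Analytic ≠ ReLU).**

(a) Let $\mathcal W$ be a ball or a cube, and let the samples lie in a compact set $\mathcal Z\subset\mathbb R^p$. If each $\ell_t$ is real analytic near $\mathcal W\times\mathcal Z$, then for every $T$ the cascade with $\tau_t=\exp(-(\log m)^{1/(t+1)})$ is consistent.

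(b) Consider the neuron $x\mapsto\max\{0,1+\langle w,x\rangle\}$ with the square loss, $\|w\|\le1$, $\|x\|\le10$ and $n\ge2$. For $T\ge3$, no learner is consistent.

Part (a) covers tanh, sigmoid and GELU networks of any depth, with the square or cross-entropy loss.

## 4 Conflicting Tasks: Sample Complexity

To study (Q2), we require every step of ICL to be well conditioned. For a tuple $F$ of continuous functions, let $K_t(F)$ and $v_t(F)$ be the sets and values produced by recursion (1).

**Assumption 2 (Quadratic Growth).** The tuple $F=R$ has *$\mu$-growth* for some $\mu>0$, meaning that
$$F_t(w)-v_t(F)\ge\mu\operatorname{dist}(w,K_t(F))^2\qquad\text{for all }t\text{ and }w\in K_{t-1}(F).$$

The *convex case* means that $\mathcal W$ and all the functions are convex. Put
$$k(t)=\begin{cases}\min\{t,n\}&\text{in the convex case,}\\ t&\text{in the general case.}\end{cases}$$

### 4.1 Convexity Caps the Instability

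Under quadratic growth, moving the feasible set by $\rho$ can move the minimizers by $\sqrt\rho$ (see Bonnans and Shapiro, 2000). One therefore expects to lose a square root at every task. In the convex case, at most $n-1$ square roots are lost in total. We write $d_H$ for the Hausdorff distance.

**Theorem 3 (Stability of ICL).** Let $F$ and $F'$ be tuples of $M$-Lipschitz functions with $\mu$-growth. If they are $\delta$-close with $0<\delta\le1$, then for every $t$,
$$d_H\big(K_t(F),K_t(F')\big)\le C\,\delta^{\,2^{1-k(t)}},\qquad C=C(n,t,M,\mu).$$

Counting the steps at which the dimension of $K_t$ drops does not prove this. The sets can be arbitrarily thin without losing a dimension, while $C$ must be uniform over all of them. Our proof instead studies discs in the convex hull of the two sets. It shows that the center of a large disc is close to both sets, with an accuracy determined by the codimension of the disc.

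### 4.2 Minimax Rates

**Definition 3 (Optimistic Continual Learner).** Consider the $M$-Lipschitz tuples with $\mu$-growth that are $2\delta_m$-close to $L$ and vanish at a fixed point $w_0\in\mathcal W$. In the convex case, require them to be convex. Choose one, $F'$, whose final value $v_T(F')$ is nearly smallest, and output a point of $K_T(F')$. The proof specifies a measurable choice.

**Theorem 4 (Sample Complexity of ICL).** Let $T\ge3$. The following hold in both the convex case and the general case.

(a) Under Assumption 2, with probability at least $1-m^{-2}$, the Optimistic Continual Learner satisfies
$$\operatorname{err}(\hat w_m)\le C\Big(\frac{\log m}{m}\Big)^{1/2^{k(T-2)}},\qquad \operatorname{dist}(\hat w_m,\mathcal K_T^*)\le C\Big(\frac{\log m}{m}\Big)^{1/2^{k(T)}},$$
where $C=C(n,T,M,B,\mu)$.

(b) Let $\mathcal W=[-1,1]^n$, $M=6$ and $\mu=1/2$, and let $m$ be large enough in terms of $T$. For every learner, each of the events
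$$\operatorname{err}(\hat w_m)\ge\tfrac14\,m^{-1/2^{k(T-2)}},\qquad \operatorname{dist}(\hat w_m,\mathcal K_T^*)\ge\tfrac14\,m^{-1/2^{k(T)}}$$
has probability at least $1/3$ on some instance satisfying Assumption 2.

For fixed $n$ and $T$, matching ICL within $\varepsilon$ on convex tasks thus takes
$$\widetilde\Theta\Big(\varepsilon^{-2^{\min\{T-2,\,n\}}}\Big)$$
samples per task. With a shared minimizer, $\widetilde O(\varepsilon^{-2})$ suffice (Peng et al., 2023).

**Remark 2 (More Parameters = Worse Exponent).** In the shared-minimizer bounds, $n$ is only a prefactor. Here it determines the exponent once $T\ge n+2$. Without convexity, the exponent halves forever even when $n=1$. In both lower bounds, only the first task is random.

## 5 Conclusion

Without a shared minimizer, never forgetting defines a target that can be impossible to learn from three tasks onward. Strict convexity of a regression loss, analyticity, and quadratic growth each restore learnability. Under quadratic growth the cost is doubly exponential in the smaller of the number of convex tasks and the number of parameters.

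These results have limitations. The bounds of Theorem 4 differ by a logarithm, and we have not optimized the constants. The Optimistic Continual Learner knows $M$ and $\mu$ and stores all data, and we give no efficient implementation. Finally, the lower bounds concern matching ICL. They do not apply to other targets, such as a fixed weighted sum of the risks.

## Appendix A: Related Works

**Continual Learning.** Peng and Vidal (2025) relate ICL to adaptive filtering for linear tasks with a common solution. Peng et al. (2026) study the recovery of a common predictor from dependent tasks. Nair et al. (2026) allow conflicts but change the target. We know of no earlier study of whether recursion (1) is learnable when tasks conflict.

**Lexicographic Optimization.** The closest results concern the variant in which the objectives are sorted by value. Diana et al. (2021) show by example that a small error at the first level can cause a large error at the third, and they prove generalization for a weaker target. Abernethy et al. (2024) give a compact convex set on which the standard iterative method can fail for every fixed positive tolerance. They also show that exponential-loss minimization controls the first two levels quickly and later levels arbitrarily slowly.

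A gap between two and three levels was therefore known for particular procedures. Theorem 1 applies to every learner, on a fixed instance and with unlimited data. Theorem 2 shows that this is a different property from instability, since least squares is unstable near singular covariances and yet is learnable.

**Error Bounds.** The square-root estimate for one step is standard, and the general case of Theorem 3 iterates it. The convex case is the new part. Its exponent recalls that of Sturm (2000), where each facial reduction step of a semidefinite system costs a square root. Sturm's constant depends on the system, whereas Theorem 3 compares two arbitrary convex sequences with a uniform constant.

**Techniques.** Hiding changes in increasingly rare events is a classical device (Devroye, 1982), related to the theory of hypotheses that cannot be decided in the limit (Cover, 1973; Dembo and Peres, 1994). Theorem 4(b) uses Le Cam's two-point method.

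## Appendix B: Proofs

### B.1 Sampling Error and the Cascade

**Proof of Lemma 1.** Take a $1/m$-net of $\mathcal W$ with $N\le(1+2Bm)^n$ points. For net points $w,u$, the variable $\ell_t(w;d)-\ell_t(u;d)$ is bounded in absolute value by $M\|w-u\|$. Let $s=M\sqrt{2\log(2Tm^2N^2)/m}$.

By Hoeffding's inequality and a union bound, with probability at least $1-m^{-2}$, the left side of (2) for $(L,R)$ is at most $s\|w-u\|$ for all tasks and all net pairs. Since $L_t-R_t$ is $2M$-Lipschitz, it is at most $s\|w-u\|+(2s+4M)/m$ for arbitrary pairs. A large enough $c$ gives (2). ∎

Let $r_t=\max_{w\in\widehat{\mathcal K}_t}\operatorname{dist}(w,\mathcal K_t^*)$, so that $r_0=0$.

**Lemma 2.** On $E_m$, suppose $\mathcal K^*_{t-1}\subset\widehat{\mathcal K}_{t-1}$. Then $R_t\le v_t+\tau_t+\zeta_m$ on $\widehat{\mathcal K}_t$. If also $\tau_t\ge Mr_{t-1}+\zeta_m$, then $\mathcal K_t^*\subset\widehat{\mathcal K}_t$.

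*Proof.* Let $x\in\mathcal K_t^*$, so that $x\in\widehat{\mathcal K}_{t-1}$. For $w\in\widehat{\mathcal K}_t$,
$$R_t(w)-v_t\le L_t(w)-L_t(x)+\zeta_m\le\tau_t+\zeta_m.$$
Every $u\in\widehat{\mathcal K}_{t-1}$ has $R_t(u)\ge v_t-Mr_{t-1}$. Hence $L_t(x)-L_t(u)\le Mr_{t-1}+\zeta_m$, which gives the second claim. ∎

**Proof of Proposition 1.** Lemma 2 gives $\mathcal K_1^*\subset\widehat{\mathcal K}_1\subset\{R_1\le v_1+2\zeta_m\}$. Applying it at $t=2$ proves (a). By compactness, the second inclusion bounds $r_1$ by a deterministic sequence tending to zero. So eventually $\varepsilon\ge Mr_1+\zeta_m$, and Lemma 2 at $t=2,3$ proves (b). ∎

### B.2 Impossibility

In this subsection $\mathcal W$ is the unit ball and $n\ge2$. Say that a loss *has a ramp* if there is a continuous $\psi:[-2,2]\to\mathbb R$ with two properties:

- $\psi$ is constant on $[-2,0]$ and strictly increasing on $[0,2]$.
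- For every affine $g:\mathcal W\to[-2,2]$ with $g(0)\ge1/5$, some distribution $P_g$ has risk equal to a positive multiple of $\psi(g(w))$. All the $P_g$ are supported in one bounded set.

**Lemma 3.** Suppose the loss has a ramp and $T\ge3$. For every learner there is an instance on which $w_1$ takes a single value $s$ on $\mathcal K_T^*$, and
$$\limsup_{m\to\infty}\Pr\big[|\hat w_{m,1}-s|\ge4/5\big]\ge1/2.$$

*Proof.* Set $\mathcal D_2=P_{1+w_2}$, $\mathcal D_3=P_{1+w_1}$, and $\mathcal D_t=P_{1-w_1}$ for $t\ge4$. Then task 2 minimizes $w_2$, task 3 minimizes $w_1$, and $\mathcal K_T^*=\mathcal K_3^*$. For $j\ge1$ let
$$g_j(w)=\tfrac35-w_2-2^{-j}\big(w_1+\tfrac45\big).$$
Each $g_j$ maps $\mathcal W$ into $[-2,2]$, has $g_j(0)\ge1/5$, and vanishes at $q=(-\frac45,\frac35,0,\dots,0)\in\mathcal W$. So if $\mathcal D_1$ mixes the $P_{g_i}$, $i\in I$, with positive weights, then
$$\mathcal K_1^*=\{w\in\mathcal W:g_i(w)\le0\text{ for all }i\in I\}.$$

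*If $I=\{1,\dots,j\}$, then $s\ge4/5$.* The point $p=(\frac45,\frac35-\frac85 2^{-j},0,\dots,0)$ lies in $\mathcal W$. It satisfies $g_i(p)=\frac85(2^{-j}-2^{-i})\le0$ for $i\le j$. Hence every $w\in\mathcal K_2^*$ has $w_2\le p_2$, and
$$0\ge g_j(w)\ge2^{-j}\big(\tfrac45-w_1\big).$$

*If $I=\{1,2,\dots\}$, then $s=-4/5$.* Letting $i\to\infty$ shows that $w_2\ge3/5$ on $\mathcal K_1^*$. Hence $q\in\mathcal K_2^*\subset\{w_2=3/5\}$, and so $\mathcal K_3^*=\{q\}$.

Suppose some mixture of the first kind has $\Pr[\hat w_{m,1}\le0]\ge1/2$ for infinitely many $m$. Then it is the required instance.

Otherwise, start from $P^{(1)}=P_{g_1}$ and $m_0=1$. Given $P^{(j)}$, choose $m_j>m_{j-1}$ such that $\Pr[\hat w_{m_j,1}>0]>1/2$ when $\mathcal D_1=P^{(j)}$. Then set
$$P^{(j+1)}=(1-\epsilon_j)P^{(j)}+\epsilon_jP_{g_{j+1}},\qquad \epsilon_j=2^{-j}/m_j.$$
These mixtures converge in total variation to a mixture $P$. All its weights are positive, because $\prod_j(1-\epsilon_j)>0$. So $s=-4/5$ when $\mathcal D_1=P$.

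We have $\operatorname{TV}(P,P^{(j)})\le\sum_{i\ge j}\epsilon_i\le2^{1-j}/m_j$. The laws of $m_j$ samples therefore differ by at most $2^{1-j}$, and the other tasks are unchanged. Under $\mathcal D_1=P$ this gives $\Pr[\hat w_{m_j,1}>0]\ge1/2-2^{1-j}$ for every $j$. ∎

**Proof of Theorem 1.** The hinge loss has the ramp $\psi(u)=\max\{0,u\}$. Indeed, let $P_g$ be the point mass at $y=1$, $x=-\nabla g/g(0)$. Its risk is $\psi(g(w))/g(0)$, and $\|x\|\le10$. Lemma 3 gives the first claim. For $T\ge4$ we have $R_3=1+w_1$ and $R_4=1-w_1$, so $\operatorname{err}(w)\ge|w_1-s|$. This gives the second claim. ∎

### B.3 The Examples

**Proof of Theorem 2.** Suppose $\phi$ is not strictly convex. Take a maximal nondegenerate interval on which it is affine. Since $\phi$ is not affine, this interval has a finite endpoint $a$. Reflecting $\phi$ and the data if necessary, assume $a$ is the right endpoint. Choose $\gamma>0$ so that the interval contains $[a-4\gamma,a]$, and put
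$$\psi(u)=\tfrac12\phi(a+\gamma u)+\tfrac12\phi(a-2\gamma-\gamma u),\qquad u\in[-2,2].$$
The second term is affine, and for $u\le0$ its slope cancels that of the first. For $u>0$, convexity and maximality give $\psi(u)>\psi(0)$. Since $\psi$ is convex, it is strictly increasing on $[0,2]$. For affine $g$, the function $\psi(g(w))$ is the risk of a uniform distribution on two bounded samples. So the loss has a ramp, and Lemma 3 rules out consistency.

Now suppose $\phi$ is strictly convex. Let $V_t$ be the span of the supports of $x$ in tasks $1,\dots,t$. Almost surely, the sampled inputs of these tasks span $V_t$ for all large $m$.

The sets $\mathcal K_t^*$ are convex. If $w,w'\in\mathcal K_t^*$, strict convexity at their midpoint forces $\langle w-w',x\rangle=0$ almost surely under each of $\mathcal D_1,\dots,\mathcal D_t$. Conversely, $R_1,\dots,R_t$ are invariant under translation by $V_t^\perp$. The same argument applies to the empirical risks. Thus, for large $m$,
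$$\mathcal K_t^*=\mathcal W\cap(a_t+V_t^\perp),\qquad \mathcal K_t=\mathcal W\cap(\hat a_t+V_t^\perp),\qquad a_t,\hat a_t\in V_t.$$
The first set is a ball in $a_t+V_t^\perp$ with center $a_t$ and radius $\sqrt{1-\|a_t\|^2}$, and similarly for the second. So $\hat a_t\to a_t$ implies $d_H(\mathcal K_t,\mathcal K_t^*)\to0$.

Assume inductively that $d_H(\mathcal K_{t-1},\mathcal K^*_{t-1})\to0$ almost surely. By Lemma 1 and the Borel–Cantelli lemma, the oscillation of $L_t-R_t$ tends to zero almost surely. Since $\hat a_t$ minimizes $L_t$ over $\mathcal K_{t-1}$, each of its limit points minimizes $R_t$ over $\mathcal K^*_{t-1}$. Such a point lies in $\mathcal K_t^*\cap V_t=\{a_t\}$, which completes the induction. ∎

**Proof of Proposition 2.** For (b), the sample with label $0$ and $x=\nabla g/g(0)$ shows that the loss has the ramp $\max\{0,u\}^2$. Apply Lemma 3.

For (a), each $\ell_t$ has a bounded holomorphic extension to a complex neighborhood of $\mathcal W\times\mathcal Z$. Hence $R_t$ is analytic near $\mathcal W$, and each $\mathcal K_t^*$ is compact and semianalytic.

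We use the Łojasiewicz inequality (Bierstone and Milman, 1988, Theorem 6.4): if $f,g$ are continuous subanalytic functions on a compact subanalytic set and $f^{-1}(0)\subset g^{-1}(0)$, then $|f|\ge c|g|^\beta$ for some $c,\beta>0$. The distance to a compact semianalytic set is subanalytic. So there are $C$ and $\alpha\in(0,1]$, depending on the instance, such that
$$\operatorname{dist}(u,\mathcal K_t^*)\le C\,(R_t(u)-v_t)^\alpha\qquad\text{for all }t\text{ and }u\in\mathcal K^*_{t-1}.$$

We show by induction that, for large $m$ and on $E_m$, we have $\mathcal K_t^*\subset\widehat{\mathcal K}_t$ and $r_t=O(\tau_t^\alpha)$. The tolerances satisfy $\zeta_m=o(\tau_t)$ and, for $t\ge2$, $\tau_{t-1}^\alpha=o(\tau_t)$. So $Mr_{t-1}+\zeta_m\le\tau_t$ for large $m$, and Lemma 2 gives the inclusion.

Let $w\in\widehat{\mathcal K}_t$, and let $u$ be a nearest point of $\mathcal K^*_{t-1}$. By Lemma 2, $R_t(u)-v_t\le\tau_t+\zeta_m+Mr_{t-1}\le2\tau_t$. Therefore $r_t\le r_{t-1}+C(2\tau_t)^\alpha=O(\tau_t^\alpha)$. In particular $r_T\to0$. ∎

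### B.4 Stability

**Proof of Theorem 3.** Put $\rho_j=\delta^{2^{1-j}}$. Then
$$\delta^2=\rho_0\le\rho_1\le\dots\le1,\qquad \rho_{j+1}^2=\rho_j.$$
Write $K_t=K_t(F)$ and $K_t'=K_t(F')$. At step $t$, let
$$e=F_t-v_t(F),\qquad f=\operatorname{dist}(\cdot,K_t),$$
and define $e',f'$ likewise. The difference $e-e'$ obeys the bound in (2). The letter $C$ denotes constants depending only on $n,t,M,\mu$.

Suppose $z\in\mathcal W$ is within $A\rho_j$ of some $y\in K_{t-1}$. Growth gives $e(z)\ge\mu f(y)^2-MA\rho_j$, and we have $f(z)^2\le2f(y)^2+2A^2\rho_j^2$. Hence
$$e(z)\ge\tfrac\mu2f(z)^2-(MA+\mu A^2)\rho_j. \tag{3}$$
The same holds with primes.

**The general case.** Assume $d_H(K_{t-1},K'_{t-1})\le C\rho_{t-1}$, which is trivial for $t=1$. Let $z\in K_t'$, and let $p$ be a nearest point of $K_t$. Then $e'(z)=e(p)=0$, and $e'(p)\ge-C\rho_{t-1}$ by (3). So (2) gives $e(z)\le\delta f(z)+C\rho_{t-1}$. Combining this with (3),
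$$\tfrac\mu2f(z)^2\le\delta f(z)+C\rho_{t-1}.$$
Thus $f(z)\le C\rho_t$. By symmetry, $d_H(K_t,K_t')\le C\rho_t$.

**The convex case.** Let $Q_t=\operatorname{conv}(K_t\cup K_t')$, so that $Q_t\subset Q_{t-1}\subset\mathcal W$. An *$i$-disc* is a closed Euclidean ball in an $i$-dimensional affine subspace. A $0$-disc of any radius is a point. We find constants $A_{t,j}$, for $0\le j\le n$, with the following property.

> **H$(t,j)$.** If $Q_t$ contains an $(n-j)$-disc of radius $A_{t,j}\rho_{j+1}$, then its center is within $A_{t,j}\rho_j$ of both $K_t$ and $K_t'$.

For $j=n$ this applies to every point of $Q_t$ and gives $d_H(K_t,K_t')\le A_{t,n}\rho_n$. Together with the general case, that proves the theorem.

H$(0,j)$ holds with $A_{0,j}=1$, because $Q_0=K_0=K_0'$. We derive H$(t,j)$ from H$(t-1,j)$ and, when $j\ge1$, from H$(t,j-1)$.

Call a point *$r$-deep* if it is the center of an $(n-j)$-disc of radius $r$ in $Q_t$. If $z$ is $r$-deep, $x\in Q_t$ and $0<\eta\le1$, then $x+\eta(z-x)$ is $\eta r$-deep. Let $b=A_{t-1,j}\rho_{j+1}$. By H$(t-1,j)$ and (3), every $b$-deep point $z$ satisfies
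$$e(z)\ge\tfrac\mu2f(z)^2-C\rho_j,\qquad e'(z)\ge\tfrac\mu2f'(z)^2-C\rho_j. \tag{4}$$

*Step 1: $e$ and $e'$ are comparable at deep points.* Let $z$ be $2b$-deep, and let $p$ be its nearest point in $K_t$. The midpoint $y=(z+p)/2$ is $b$-deep, so $e'(y)\ge-C\rho_j$. By convexity, $e(y)\le e(z)/2$. Applying (2) to $z$ and $y$ gives
$$e(z)-e'(z)\le\tfrac12e(z)+\tfrac12\delta f(z)+C\rho_j.$$
By the AM–GM inequality and (4),
$$\tfrac12\delta f(z)\le\tfrac\mu8f(z)^2+\tfrac{\delta^2}{2\mu}\le\tfrac14e(z)+C\rho_j.$$
Using symmetry, we conclude that at every $2b$-deep point,
$$e\le4e'+C\rho_j,\qquad e'\le4e+C\rho_j. \tag{5}$$

*Step 2: both are small at deeper points.* Let $z$ be $16b$-deep, and put $E=\max\{e(z),e'(z),0\}$. Since $K_t$ and $K_t'$ are convex, $z$ lies on a segment $[x,x']$ with $x\in K_t$ and $x'\in K_t'$. The points
$$y=x+\tfrac18(z-x),\qquad y'=x'+\tfrac18(z-x')$$
are $2b$-deep, and $z\in[y,y']$. Convexity gives $e(y)\le E/8$ and $e'(y')\le E/8$. By (5), $e(y')\le E/2+C\rho_j$. Therefore
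$$e(z)\le\max\{e(y),e(y')\}\le E/2+C\rho_j.$$
The same bound holds for $e'(z)$, so $E\le C\rho_j$. By (4), there is a constant $C_1>0$, depending only on $A_{t-1,j},M,\mu$, such that
$$f(z),\ f'(z)\le C_1\rho_{j+1}\qquad\text{at every }16b\text{-deep point }z. \tag{6}$$

*Step 3: recovering the square root.* Set
$$A_{t,j}=16A_{t-1,j}+C_1+4A_{t,j-1},$$
with $A_{t,-1}=0$. Let $\Delta\subset Q_t$ be an $(n-j)$-disc with center $o$, radius $A_{t,j}\rho_{j+1}$ and direction space $V$.

We claim that $K_t$ meets $o+V^\perp$. This is trivial if $V=\{0\}$. Otherwise, if the claim fails, the projection of $K_t-o$ onto $V$ is a compact convex set that misses $0$. So some unit vector $u\in V$ satisfies $\max_{x\in K_t}\langle u,x-o\rangle<0$. The point $o+C_1\rho_{j+1}u$ is then $16b$-deep and farther than $C_1\rho_{j+1}$ from $K_t$, contradicting (6).

Take $p\in K_t\cap(o+V^\perp)$. If $j=0$, then $p=o$ and $f(o)=0$. For $j\ge1$, put $h=\|p-o\|$ and $r=A_{t,j-1}\rho_j$. If $h\le4r$, then $f(o)\le4r\le A_{t,j}\rho_j$.

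If $h>4r$, let $\nu=(p-o)/h$. The cone $\operatorname{conv}(\Delta\cup\{p\})\subset Q_t$ contains the cylinder
$$\big\{o+u+s\nu:\ u\in V,\ \|u\|\le\tfrac12A_{t,j}\rho_{j+1},\ 0\le s\le\tfrac12h\big\}.$$
This cylinder contains an $(n-j+1)$-disc of radius $r$ centered at $o+r\nu$. By H$(t,j-1)$, we have $f(o+r\nu)\le A_{t,j-1}\rho_{j-1}\le r$. Hence $f(o)\le2r\le A_{t,j}\rho_j$.

The same argument bounds $f'(o)$. This proves H$(t,j)$. ∎

### B.5 Minimax Rates

**Proof of Theorem 4(a).** Write $\delta=\delta_m$. We may assume $3\delta\le1$, since otherwise the bounds hold after enlarging $C$.

Let $\mathcal C$ be the set of $M$-Lipschitz tuples with $\mu$-growth that vanish at $w_0$, restricted to convex tuples in the convex case. Adding constants to the risks changes neither (2) nor $\operatorname{err}$, so we may assume $R\in\mathcal C$.

Fix a sequence of tuples $F\in\mathcal C$ whose pairs $(F,v_T(F))$ are dense among all such pairs. It exists because $C(\mathcal W)^T\times\mathbb R$ is a separable metric space. Call a member of the sequence a *candidate* if it is $2\delta$-close to $L$. The learner takes the first candidate $F'$ whose value $v_T(F')$ is within $\delta$ of the infimum over candidates, and outputs a fixed point of $K_T(F')$. If there is no candidate, it outputs $w_0$.

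Work on $E_m$. Some listed $F$ has $\max_t\|F_t-R_t\|_\infty\le\delta^2$ and $v_T(F)\le v_T+\delta$, and this $F$ is a candidate. Hence
$$v_T(F')\le v_T+2\delta.$$
The tuples $F'$ and $R$ are $3\delta$-close and vanish at $w_0$, so $\|F_t'-R_t\|_\infty\le C\delta$. Theorem 3 at step $T$ gives the distance bound. For $t\le T-1$, Theorem 3 also gives
$$v_t(F')\le v_t+M\,d_H\big(K_{t-1}(F'),\mathcal K^*_{t-1}\big)+C\delta\le v_t+C\delta^{\,2^{1-k(T-2)}}.$$
Since $R_t(\hat w_m)\le v_t(F')+C\delta$ for every $t$, the error bound follows. ∎

**Proof of Theorem 4(b).** Let $k=k(T-2)$ for the error bound and $k=k(T)$ for the distance bound. Put
$$a_t=(16m)^{-1/2^t},\qquad\text{so that}\quad a_t^2=a_{t-1},\quad a_k\ge\tfrac14m^{-1/2^k}.$$
Take $m$ large enough that $a_k\le1/4$.

We construct two instances, indexed by $\theta=\pm1$. In task 1 the sample is $y\in\{\pm1\}$ with mean $\theta a_1$. All other tasks are deterministic and identical in the two instances.

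*Convex tasks.* Here $k\le n$. Let
$$\ell_1(w;y)=(w_1-y)^2,\qquad R_t(w)=w_t^2+2\,|w_{t-1}-a_tw_t|\quad(2\le t\le k).$$
These functions are convex and $6$-Lipschitz. We have $R_1-v_1=(w_1-\theta a_1)^2$. When $w_{t-1}=\theta a_{t-1}$,
$$R_t(w)-a_t^2=(w_t-\theta a_t)^2+2\theta a_t(w_t-\theta a_t)+2a_t|w_t-\theta a_t|\ge(w_t-\theta a_t)^2,$$
and both sides vanish at $w_t=\theta a_t$. So the growth condition holds, and $\mathcal K_t^*=\{w:w_i=\theta a_i\text{ for }i\le t\}$.

*General tasks.* The functions will depend on $w_1$ only. For $\sigma\in\{\pm1\}^k$, let $x(\sigma)=\sum_i\sigma_ia_i\in[-\frac13,\frac13]$. Since $a_{i+1}\ge4a_i$ for $i<k$,
$$|x(\sigma)-x(\sigma')|\ge a_i\qquad\text{whenever }\sigma_i\ne\sigma_i'. \tag{7}$$

Let $S=\{\sum_{i=2}^k\sigma_ia_i\}$. Distinct points of $S$ are at least $4a_1$ apart. Let $u$ be $w_1$ minus a nearest point of $S$, and define
$$h(u)=\operatorname{sign}(u)\max\big\{0,\ a_1-\big||u|-a_1\big|\big\},\qquad \ell_1(w;y)=u^2-2y\,h(u).$$
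Where the nearest point is not unique, $h(u)=0$. So the loss is well defined and $6$-Lipschitz.

We have $R_1+a_1^2=u^2-2\theta a_1h(u)+a_1^2$, which vanishes at $u=\theta a_1$. If $\theta u\ge0$, it is at least $(u-\theta a_1)^2$, because $|h(u)|\le|u|$. If $\theta u<0$, it is at least $u^2+a_1^2\ge\frac12(u-\theta a_1)^2$. Thus growth holds with $\mu=1/2$, and $\mathcal K_1^*$ consists of the $w$ with $w_1=x(\sigma)$ for some $\sigma$ with $\sigma_1=\theta$.

For $2\le t\le k$, assign to $x(\sigma)$ the value $4a_{t-1}$ if $\sigma_t\ne\sigma_{t-1}$, and $0$ otherwise. By (7) this assignment is $4$-Lipschitz. Let $R_t$ be a $4$-Lipschitz extension to $[-1,1]$. By induction, $\mathcal K_t^*$ corresponds to $\sigma_1=\dots=\sigma_t=\theta$. A point of $\mathcal K^*_{t-1}\setminus\mathcal K_t^*$ has excess risk $4a_t^2$ and is within $2a_t$ of $\mathcal K_t^*$, so growth holds.

*Testing.* In both constructions some coordinate $w_i$ equals $\theta a$ on $\mathcal K_k^*$, with $a\ge a_k$. For the error bound, add the tasks $R_{k+1}=w_i$ and $R_{k+2}=-w_i$. Set any remaining risks to zero. The added risks are constant on $\mathcal K_k^*$, so Assumption 2 still holds. In each case, the quantity to be bounded is at least $|\hat w_{m,i}-\theta a|$.

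The Kullback–Leibler divergence between the two laws of the data is
$$m\,a_1\log\frac{1+a_1}{1-a_1}\le3ma_1^2=\frac3{16}.$$
By Pinsker's inequality, their total variation distance is less than $1/3$. Hence $\Pr[\theta\hat w_{m,i}\le0]\ge1/3$ for at least one value of $\theta$. On that event, $|\hat w_{m,i}-\theta a|\ge a_k$. ∎
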